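# MULTICHAIN MARKOV DECISION PROCESSES WITH A SAMPLE PATH CONSTRAINT: A POLICY IMPROVEMENT APPROACH

Claude

*Autonomous unpublished manuscript*

We give a short proof of a theorem of Ross and Varadarajan on finite Markov decision processes: if the long-run average cost can be held at or below a given level with probability one, then a stationary policy does so while earning within $\epsilon$ of the best expected average reward. The proof takes the best member of a finite family of stationary policies and shows that its value is a supermartingale under every policy. It needs no decomposition of the state space and no existence theorem from dynamic programming. The same three lemmas yield Ross and Varadarajan's feasibility criterion and the $\epsilon$-optimality of their particular policy.

## 1. Introduction

Let $\{X_m\}$ and $\{A_m\}$ be the states and actions of a finite Markov decision process (MDP) with reward function $r$ and cost function $c$. Given an initial state $\Delta$ and a level $\alpha$, the problem is to maximize

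$$\phi^\Delta(\mathbf u):=E^\Delta_{\mathbf u}[R],\qquad R:=\liminf_{n\to\infty}\frac1n\sum_{m=1}^n r(X_m,A_m),\tag{1}$$

over the policies $\mathbf u$ that satisfy the sample path constraint

$$P^\Delta_{\mathbf u}(\Gamma)=1,\qquad \Gamma:=\Big\{\limsup_{n\to\infty}\frac1n\sum_{m=1}^n c(X_m,A_m)\le\alpha\Big\}.\tag{2}$$

Ross and Varadarajan [11] proved that an $\epsilon$-optimal stationary policy exists whenever (2) can be met. Nothing is assumed about the chain structure, and the constraint is met exactly. We prove this as Theorem 1, with one policy serving all initial states. Our Theorem 2 is the detailed form of the result, [11, Theorem 1].

The proof in [11] partitions the state space, in the manner of Bather [1], and solves a restricted MDP on each class. It then solves an intermediate MDP to choose among the classes, and splices the solutions together. It imports three substantial results: the communicating case [10], the existence of pure optimal policies for total reward, and their existence for multichain average reward. Later work on almost sure average constraints [2], [3], [4] relies on the same partition, under the name of maximal end components, together with flow linear programs. That work treats several constraints at once, and its policies in general use memory or relax the constraints. The partition also underlies recent work on the unconstrained problem [13].

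Our main idea is to let a finite maximization do the splicing. We form a finite family of stationary policies and take the one whose values have the largest sum over the initial states. A single hitting time identity shows that this policy does as well as any policy, up to $\epsilon$. The partition, the intermediate MDP and the three imported results all drop out of the proof of Theorem 1. The partition and the intermediate MDP return in Theorem 2 because its statement mentions them. Throughout, we assume only the strong law of large numbers, the convergence of bounded supermartingales, and basic facts about finite Markov chains.

Several ingredients are known, although we prove them all. Lemma 1 combines the end component property of Courcoubetis and Yannakakis [5] and de Alfaro [6] with the limit point argument of [10], [11]. Lemma 3 is in substance the communicating case [10], and perturbing frequencies to obtain a single recurrent class is a familiar device [2], [10]. The use of a penalty comes from [11]. Lemma 2 descends from Howard's policy improvement [9] and the excessive functions of Dubins and Savage [7]. Related results are van Dawen's characterization of the best stationary return in finite gambling problems [12], and Gimbert's criterion for pure policies to be optimal for a shift-invariant payoff [8]. Our contribution is to use Lemma 2, on a finite family of randomized policies, in place of the multichain theory.

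Notation is fixed in §2. The two lemmas that do not involve the constraint are in §3. The constrained problem is solved in §4, and §5 records the resulting algorithm.

## 2. Preliminaries

The state space $\mathcal S$ and the action space $\mathcal A$ are finite, and $p_{xay}$ is the probability of moving from $x$ to $y$ under action $a$. Policies may randomize and may depend on the whole past. A *stationary* policy $\mathbf f$ chooses $a$ in state $x$ with probability $f(x,a)$. It is *pure* if these probabilities are all 0 or 1.

A policy is *feasible from* $\Delta$ if it satisfies (2). Write $\phi^*(\Delta)$ for the supremum of (1) over such policies. A feasible policy is *$\epsilon$-optimal from* $\Delta$ if its reward (1) exceeds $\phi^*(\Delta)-\epsilon$.

Let $L$ be the random set of states visited infinitely often. Let $\nu_n(x,a)$ count the epochs $m\le n$ with $(X_m,A_m)=(x,a)$. For a vector $z$ on $\mathcal S\times\mathcal A$, put $r\cdot z=\sum_{x,a}r(x,a)z(x,a)$, and define $c\cdot z$ likewise.

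Under a stationary policy $\mathbf f$ the states form a Markov chain. Almost surely $L$ is one of its recurrent classes, and $\nu_n/n$ converges to the *ergodic measure* $\mu(x,a)=\pi(x)f(x,a)$ of that class, where $\pi$ is the stationary distribution of the class. We call $r\cdot\mu$ and $c\cdot\mu$ the *reward* and *cost* of the class.

An *invariant measure* is a probability vector $z$ on $\mathcal S\times\mathcal A$ such that

$$z(y):=\sum_a z(y,a)=\sum_{x,a}z(x,a)p_{xay},\qquad y\in\mathcal S.\tag{3}$$

Its *support* is $\{x:z(x)>0\}$. Ergodic measures and their convex combinations are invariant. Conversely, given an invariant $z$, let $\mathbf f_z$ choose $a$ with probability $z(x,a)/z(x)$ on the support, and act arbitrarily elsewhere. Equation (3) says that $z(\cdot)$ is a stationary distribution for $\mathbf f_z$. Hence the support is a union of recurrent classes of $\mathbf f_z$, and $z$ is a convex combination, with positive weights, of their ergodic measures. We call these measures the *components* of $z$.

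## 3. Recurrence and policy improvement

**DEFINITION 1.** A set of states is a *recurrent set* if it is a recurrent class of some stationary policy.

Recurrent sets may overlap. The first lemma says that every policy ends up in one of them.

**LEMMA 1.** *Under any policy and initial state, almost surely $L$ is a recurrent set and every limit point of $\nu_n/n$ is an invariant measure with support in $L$.*

PROOF. Let $\nu_n(x,a,y)$ count the epochs $m\le n$ with $(X_m,A_m,X_{m+1})=(x,a,y)$. We may generate the process by giving each pair $(x,a)$ its own i.i.d. sequence of successor states, and reading the next term at each use of the pair. Thus, almost surely, only transitions of positive probability occur and, by the strong law,

$$\nu_n(x,a,y)/\nu_n(x,a)\to p_{xay}\quad\text{for every pair $(x,a)$ used infinitely often.}\tag{4}$$

Fix such a path. At each $x\in L$, let $\mathbf h$ choose uniformly among the actions that the path uses infinitely often at $x$. By (4), $\mathbf h$ can step from $x\in L$ to $y$ if and only if the path does so infinitely often. The path eventually makes only such steps, and it keeps visiting every state of $L$. So $L$ is closed and irreducible under $\mathbf h$.

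The number of arrivals $\sum_{x,a}\nu_n(x,a,y)$ at $y$ and the number of departures $\sum_a\nu_n(y,a)$ differ by at most one. By (4), $\nu_n(x,a,y)=\nu_n(x,a)p_{xay}+o(n)$ for all $x,a,y$. Dividing by $n$ shows that every limit point satisfies (3). States outside $L$ have frequency zero. □

A *payoff* is a bounded measurable function $W$ of the path that is unchanged when the first state and action are deleted. Put $v_{\mathbf f}(x)=E^x_{\mathbf f}[W]$. For stationary $\mathbf f$ and $\mathbf h$, *switching $\mathbf f$ to $\mathbf h$ on $K$* gives the stationary policy that agrees with $\mathbf h$ on $K\subseteq\mathcal S$ and with $\mathbf f$ elsewhere.

The next lemma is the key step. It turns optimality within a finite family into a bound that holds for all policies.

**LEMMA 2.** *Let $W$ be a payoff. Let $\mathcal F$ be a finite family of stationary policies that contains the pure policies and is closed under switching. Choose $\mathbf f\in\mathcal F$ to maximize $\sum_x v_{\mathbf f}(x)$, and put $v=v_{\mathbf f}$.*

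(i) *If a nonempty set $K$ is closed under $\mathbf h\in\mathcal F$, then $v(y)\ge v_{\mathbf h}(y)$ for some $y\in K$.*

(ii) *Under any policy $\mathbf u$ and initial state $x$, the sequence $v(X_n)$ converges almost surely, and $E^x_{\mathbf u}[\lim_n v(X_n)]\le v(x)$.*

PROOF. Switch $\mathbf f$ to any $\mathbf h\in\mathcal F$ on any nonempty set $K$. Call the result $\mathbf f'$, and put $d=v_{\mathbf f'}-v$. The two policies act alike before the first epoch $\tau\ge1$ with $X_\tau\in K$, and $W$ ignores any initial segment of the path. The strong Markov property therefore gives

$$d(y)=E^y_{\mathbf f}\big[d(X_\tau);\ \tau<\infty\big],\qquad y\in\mathcal S.\tag{5}$$

If $d$ were positive throughout $K$, then (5) would give $\sum_y d(y)>0$, contrary to the choice of $\mathbf f$. So $d\le0$ somewhere in $K$. When $K$ is closed under $\mathbf h$, we have $v_{\mathbf f'}=v_{\mathbf h}$ on $K$, and (i) follows.

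Now take $K=\{x\}$, and let $\mathbf h$ choose action $a$ at $x$. Then $d(x)\le0$, so (5) gives $d(y)\ge d(x)$ for all $y$. Conditioning on the first step of $\mathbf f'$,

$$v(x)+d(x)=\sum_y p_{xay}\big(v(y)+d(y)\big)\ge\sum_y p_{xay}v(y)+d(x).$$

Hence $v(x)\ge\sum_y p_{xay}v(y)$ for all $x$ and $a$. So $v(X_n)$ is a bounded supermartingale under every policy, which gives (ii). □

## 4. Optimization under the sample path constraint

We first bound the reward of a path that meets the constraint, and show that a single recurrent class nearly attains the bound. Lemma 2 then gives the existence theorem.

### 4.1. The value of a recurrent set

For a recurrent set $C$, define

$$t(C):=\max\{r\cdot z:\ z\text{ is invariant with support in }C,\ c\cdot z\le\alpha\},$$

with $t(C)=-\infty$ if there is no such $z$. On $\Gamma$, every limit point $z$ of $\nu_n/n$ has $c\cdot z\le\alpha$ and $r\cdot z\ge R$. So Lemma 1 gives

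$$R\le t(L)\quad\text{almost surely under every feasible policy.}\tag{6}$$

**LEMMA 3.** *Let $C$ be a recurrent set with $t(C)>-\infty$, and let $\epsilon>0$. Some stationary policy has a recurrent class $K\subseteq C$ with cost at most $\alpha$ and reward greater than $t(C)-\epsilon$.*

PROOF. Let $z$ attain $t(C)$. If every component of $z$ has cost at most $\alpha$, take $\mathbf f_z$ and the class of a component with the largest reward. That reward is at least $r\cdot z=t(C)$.

Otherwise, since $c\cdot z\le\alpha$, some component $\lambda$ has $c\cdot\lambda<\alpha$. Let $\mathbf h$ have $C$ as a recurrent class, with ergodic measure $\mu$. For small $s>0$, consider the invariant measure

$$z'=(1-s-s^2)z+s\lambda+s^2\mu .$$

When $s$ is small enough, $r\cdot z'>t(C)-\epsilon$ and

$$c\cdot z'-\alpha\le s(c\cdot\lambda-\alpha)+s^2(c\cdot\mu-\alpha)<0 .$$

The support of $z'$ is $C$, and on $C$ the policy $\mathbf f_{z'}$ uses every action that $\mathbf h$ uses. Hence $C$ is a single recurrent class of $\mathbf f_{z'}$, with ergodic measure $z'$. □

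### 4.2. The existence theorem

**THEOREM 1.** *For each $\epsilon>0$ there is a stationary policy that is $\epsilon$-optimal from every initial state from which a feasible policy exists.*

PROOF. For each recurrent set $C$ with $t(C)>-\infty$, let $\mathbf h_C$ and $K_C$ be the policy and class given by Lemma 3 for $\epsilon/2$. Let $\mathcal F$ consist of the stationary policies that, at each state, either choose a fixed action or agree with some $\mathbf h_C$. This family is finite and closed under switching.

Let $W=R$ on $\Gamma$ and $W=M$ off $\Gamma$. Since $\mathcal F$ is finite, we can take the constant $M$ so negative that

$$v_{\mathbf h}(x)<\min r-\epsilon\quad\text{whenever $\mathbf h\in\mathcal F$ is not feasible from $x$.}\tag{7}$$

Take $\mathbf f$ and $v$ from Lemma 2. Started in $K_C$, the policy $\mathbf h_C$ is feasible and earns more than $t(C)-\epsilon/2$. By Lemma 2(i), therefore, $v>t(C)-\epsilon/2$ at some state of $C$.

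Let $\mathbf u$ be feasible from $x$. Almost surely $v(X_n)$ converges, and its limit equals $v(y)$ for every $y\in L$. Taking $C=L$ and using (6), we get $\lim_n v(X_n)\ge R-\epsilon/2$. Lemma 2(ii) now gives

$$v(x)\ge\phi^x(\mathbf u)-\epsilon/2\ge\min r-\epsilon/2 .$$

By (7), $\mathbf f$ is feasible from $x$. Hence $\phi^x(\mathbf f)=v(x)$, and taking the supremum over $\mathbf u$ gives $\phi^x(\mathbf f)\ge\phi^*(x)-\epsilon/2$. □

### 4.3. The intermediate MDP

We now derive the result in the form stated in [11]. Fix $\Delta$ and $\epsilon>0$.

The *strongly communicating classes* $C_1,\dots,C_I$ are the maximal recurrent sets. They are disjoint: if two recurrent sets with ergodic measures $\mu$ and $\mu'$ meet, their union is a recurrent class of $\mathbf f_{(\mu+\mu')/2}$. By Lemma 1, $L$ lies almost surely in exactly one $C_i$.

Put $t_i=t(C_i)$ and $G=\{i:t_i>-\infty\}$. By (3), an invariant measure with support in $C_i$ uses only actions that cannot leave $C_i$. So $t_i$ is the value of the program LP-$i$ of [11]. For $M\le0$, let $t_i^M=t_i$ if $i\in G$, and $t_i^M=M$ otherwise. The objective of the intermediate MDP is

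$$\beta^M(\mathbf u):=E^\Delta_{\mathbf u}\Big[\liminf_{n\to\infty}\frac1n\sum_{m=1}^n\sum_i t_i^M\,1(X_m\in C_i)\Big]=\sum_i t_i^M P^\Delta_{\mathbf u}(L\subseteq C_i).\tag{8}$$

As $M\to-\infty$, the values $\beta^M:=\sup_{\mathbf u}\beta^M(\mathbf u)$ decrease to a limit $\beta\in[-\infty,\infty)$. The policy of [11] is built in three steps.

1. For each $i\in G$, choose a stationary $\mathbf f_i$ under which $C_i$ is closed and contains just one recurrent class, with cost at most $\alpha$ and reward greater than $t_i-\epsilon$.
2. Choose $N\le0$ and a pure policy $\mathbf g$ such that
   - (a) $\beta^N(\mathbf g)=\beta^N=\beta$;
   - (b) $P^\Delta_{\mathbf g}(L\subseteq C_i)=0$ for $i\notin G$;
   - (c) each $C_i$, $i\in G$, that contains a recurrent class of $\mathbf g$ is closed under $\mathbf g$.
3. Let $H=\{i\in G:C_i\text{ is closed under }\mathbf g\}$. Let $\mathbf f^*$ agree with $\mathbf f_i$ on $C_i$ for $i\in H$, and with $\mathbf g$ elsewhere.

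**THEOREM 2.** *A policy feasible from $\Delta$ exists if and only if $\beta$ is finite. In that case the choices in Steps 1 and 2 can be made, every resulting $\mathbf f^*$ is $\epsilon$-optimal from $\Delta$, and $\phi^*(\Delta)=\beta$.*

PROOF. Let $\mathbf u$ be feasible. By (6), the class $C_i$ containing $L$ almost surely has $t_i\ge R$, and in particular $i\in G$. So $\phi^\Delta(\mathbf u)\le\beta^M(\mathbf u)$ for all $M$. Thus $\beta$ is finite and $\phi^*(\Delta)\le\beta$. For the rest of the proof, assume only that $\beta$ is finite.

*Step 1.* Let $\mathbf h_i$ have $C_i$ as a recurrent class. Apply Lemma 3 to $C_i$, and switch $\mathbf h_i$ to the resulting policy on its class $K$. Then $C_i$ remains closed and $K$ is accessible from all of $C_i$, as required.

*Step 2.* Fix $M$. Apply Lemma 2 to the pure policies and the payoff $W=\sum_i t_i^M1(L\subseteq C_i)$, obtaining $\mathbf g$ and $v$. Since $v(X_n)$ converges under $\mathbf h_i$, the function $v$ is constant on $C_i$. Choosing at each state of each $C_i$ one action used by $\mathbf h_i$ gives a pure policy $\mathbf h$ under which every $C_i$ is closed. So $v\ge t_i^M$ on $C_i$ by Lemma 2(i). Lemma 2(ii) then gives $\beta^M=v(\Delta)=\beta^M(\mathbf g)$.

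If $C_i$ contains a recurrent class of $\mathbf g$, then $v=t_i^M$ on that class, and so on all of $C_i$. By (5), switching $\mathbf g$ to $\mathbf h$ on the union of these $C_i$ leaves $v$ unchanged. The switch secures (c), because a recurrent class that avoided this closed union would also have been one before the switch.

There are finitely many pure policies, so the same $\mathbf g$ results along some sequence $M\to-\infty$. Along it $\beta^M(\mathbf g)=\beta^M\ge\beta>-\infty$, which by (8) forces (b). Then $\beta^M(\mathbf g)$ does not depend on $M$, and (a) holds for every $N$ in the sequence.

*Step 3.* Consider any choices allowed in Steps 1 and 2. By (b) and (c), under $\mathbf g$ the process almost surely enters some $C_i$ with $i\in H$. Until then $\mathbf f^*$ acts like $\mathbf g$, and afterwards neither policy leaves $C_i$. Hence $\mathbf f^*$ is feasible, and

$$\phi^\Delta(\mathbf f^*)>\sum_{i\in H}t_iP^\Delta_{\mathbf g}(L\subseteq C_i)-\epsilon=\beta-\epsilon\ge\phi^*(\Delta)-\epsilon .$$

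Since $\epsilon$ is arbitrary, $\phi^*(\Delta)=\beta$. □

The condition for exact optimality in [11, Theorem 2] also follows. Suppose that, for each $i\in H$, no stationary policy has two recurrent classes inside $C_i$. Then the measure $z$ in the proof of Lemma 3 has one component. So $\mathbf f_i$ can be chosen with reward exactly $t_i$, and $\mathbf f^*$ is optimal.

## 5. Computational considerations

The family $\mathcal F$ in Theorem 1 need not be enumerated. The proof uses only that $\sum_x v_{\mathbf f}(x)$ cannot be raised by switching to a single action at a single state, or by switching to $\mathbf h_C$ on $K_C$. Moreover, Lemma 2(ii) makes $v$ constant on each $C_i$, and $t(L)\le t_i$ when $L\subseteq C_i$. So switches of the second kind are needed only for $C=C_i$, $i\in G$. This gives the following procedure.

1. Find the classes $C_i$, for instance by the algorithm in [11]. For $i\in G$, obtain $\mathbf h_{C_i}$ and $K_{C_i}$ from one linear program and the proof of Lemma 3.
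2. Let $\eta$ be the least positive transition probability under these policies and the pure policies. Take $M<-(2\max|r|+\epsilon)\eta^{-|\mathcal S|}$. A policy assembled from them that is not feasible reaches a class of cost above $\alpha$ with probability at least $\eta^{|\mathcal S|}$, so (7) holds.
3. Start from any pure policy, and make switches of the two kinds as long as one of them raises $\sum_x v_{\mathbf f}(x)$.

Each round evaluates at most $|\mathcal S||\mathcal A|+I$ Markov chains. No policy is repeated, so the procedure stops, and it stops at a policy with the property in Theorem 1. We claim no polynomial bound on the number of rounds.
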